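# A Short Proof of the Cost–Capacity Tradeoff for Learning-Aided Microgrid Energy Management

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Li, Chen, Wang, and Giannakis on online learning-aided management (OLAM) states that stepsize $\mu$ gives an $\mathcal O(\mu)$ optimality gap with battery capacity $\mathcal O(\log^2(\mu)/\sqrt\mu)$. This paper gives a short, self-contained proof. It assumes i.i.d. bounded states, Lipschitz costs, and an expected dual function that falls off at least quadratically near its maximizer. These conditions follow from the original ones. The bound concerns the upper limit of the expected time-average cost for small $\mu$. One inequality per slot controls both the cost and the battery level, and one application of Hoeffding's lemma replaces the drift lemma and the imported large-deviation bound of the original proof. The constants are explicit, and they show that capacity $\mathcal O(\sqrt{\log(1/\mu)/\mu})$ already suffices under the same conditions.**

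***Index Terms*—Energy management, microgrids, energy storage, stochastic approximation, exponential moments.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mu,\ \boldsymbol\beta$ | Stepsize and bias of OLAM |
| $\underline{\mathbf q},\ \overline{\mathbf q}$ | Battery limits |
| $M$ | Bound on the norm of the net charge |
| $\epsilon,\ R$ | Modulus and radius of dual growth |
| $\rho$ | Margin between $\boldsymbol\beta/\mu$ and the battery limits |
| $\mathbf q_t,\ \mathbf b_t,\ \mathbf w_t$ | Battery level, planned net charge, and clipped amount |
| $\hat{\boldsymbol\lambda}_t,\ \check{\boldsymbol\lambda}_t$ | Learned and effective multipliers |
| $\mathbf z_t,\ \boldsymbol\delta_t$ | Centered battery level and learning error |

## I. INTRODUCTION

Batteries let a microgrid shift energy from cheap periods to expensive ones, but their capacity is costly. A basic question is therefore how much capacity an online controller needs to come within a given distance of the optimal cost. Lyapunov optimization gives a gap $\mathcal O(\mu)$ with capacity $\mathcal O(1/\mu)$ [2], [3].

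Huang and Neely [4] showed that, under suitable conditions on the dual function, the backlog of such controllers stays near a scaled optimal multiplier, so that most of it can be subtracted out. Learning that multiplier online was proposed in [5] and carried out by stochastic gradients in [6]. Li, Chen, Wang, and Giannakis [1] brought this design to finite batteries, obtaining OLAM and its $[\mathcal O(\mu),\mathcal O(\log^2(\mu)/\sqrt\mu)]$ tradeoff. Finite buffers with a polyhedral dual are treated in [7], and finite-horizon regret for storage control in [8].

The proof in [1], the only one known to the present author, has several stages. It quotes almost-sure convergence of the learner and follows the battery relative to a moving target. It then converts a quadratic drift into a drift of the distance outside a threshold. A tail bound is adapted from [4], whose argument is of the kind introduced by Hajek [9]. Finally, overflow and underflow are estimated separately.

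The present proof keeps the target fixed and exponentiates the *squared* distance to it. The learner enters only through an additive error whose time average is zero. The contributions are as follows; see also Table I.

c1) Theorem 2 of [1] is proved without any lemma of [1] or [4]. Beyond elementary convexity, the only quoted fact is Hoeffding's lemma.

c2) Besides i.i.d. bounded states and Lipschitz costs, the proof needs only local quadratic growth of the expected dual function. Slater's condition and dual smoothness are not used.

c3) Under those conditions and for small $\mu$, capacity $\mathcal O(\sqrt{\log(1/\mu)/\mu})$ suffices, even when the cost of correcting clipped decisions is included.

**TABLE I. Comparison of the Two Proofs**

| Step | In [1] | Here |
|---|---|---|
| Learner | Almost-sure convergence, quoted | Time-average error, proved |
| Battery target | Moving, possibly outside the limits | Fixed, inside the limits |
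| Drift of the distance | Threshold argument | Not needed |
| Tail bound | Adapted from [4], not written out | Hoeffding's lemma, once |
| Overflow and underflow | Bounded separately and compared | One norm bound |

The tools themselves are known. Recursions for exponential moments are an established technique for stochastic gradient methods [10], [11], and Lemmas 1 and 6 of [12] have the same form as (21) below. A similar power recursion is closed in steady state in [13]. Lemma 1 rests on the standard stochastic subgradient estimate [14], and the final telescoping is the drift-plus-penalty argument [2], centered as in [3]. The contribution here is to combine these tools so that the intermediate stages of [1] disappear.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and vector inequalities hold entrywise. The symbol $[\,\cdot\,]_{\underline{\mathbf q}}^{\overline{\mathbf q}}$ denotes entrywise clipping, and $\mathbb E_t$ denotes expectation given the states before slot $t$. Long-run averages are written

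$$\langle X_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[X_t].$$

This operation is monotone and subadditive. It is unchanged by inserting $\mathbb E_t$, or by adding $U_t-U_{t+1}$ for a bounded sequence $U_t$.

## II. SYSTEM MODELING

This section recalls the model of [1], with slots of unit length.

### A. Modeling Preliminaries

The state $\mathbf s_t=(\mathbf r_t,\mathbf d_t,\boldsymbol\alpha_t)$ lists renewable output, demand, and prices. A decision $\mathbf x=(\mathbf p,\mathbf g,\mathbf b,\mathbf f,\boldsymbol\theta)$ lists purchases from the main grid, generation, net battery charge, line flows, and phases. The feasible set $\mathcal X_t$ is given by

$$\mathbf g+\mathbf p+\mathbf r_t+\mathbf A\mathbf f=\mathbf d_t+\mathbf b,\qquad \mathbf f=\mathbf D\mathbf A^\top\boldsymbol\theta, \tag{1a}$$

$$-\overline{\mathbf f}\le\mathbf f\le\overline{\mathbf f},\qquad \underline{\mathbf g}\le\mathbf g\le\overline{\mathbf g},\qquad -\underline{\mathbf b}/\kappa\le\mathbf b\le\kappa\overline{\mathbf b}. \tag{1b}$$

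Here $\mathbf A$ is the incidence matrix, $\mathbf D$ is a diagonal matrix of line parameters, and $\kappa$ is the battery efficiency. A bus without storage has zero net charge and contributes no battery or multiplier coordinate. Fix $M>0$ such that $\|\mathbf b\|\le M$ throughout (1b).

The cost of a slot is

$$\Phi_t(\mathbf x)=\boldsymbol\alpha_t^\top\mathbf p+\Phi^c(\mathbf g)+\Phi^b(\mathbf b), \tag{2}$$

where the generation cost $\Phi^c$ and the battery cost $\Phi^b$ are continuous. The latter is written as a function of the net charge, which determines the charging and discharging powers.

### B. Problem Statement

The benchmark is

$$\Phi^*:=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Phi_t(\mathbf x_t)], \tag{3}$$

taken over all policies satisfying

$$\mathbf x_t\in\mathcal X_t,\qquad \mathbf q_{t+1}=\mathbf q_t+\mathbf b_t,\qquad \underline{\mathbf q}\le\mathbf q_t\le\overline{\mathbf q}. \tag{4}$$

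## III. LAGRANGE DUALITY

Suppose the states are identically distributed with bounded support, and define

$$\mathcal L_t(\mathbf x,\boldsymbol\lambda):=\Phi_t(\mathbf x)+\boldsymbol\lambda^\top\mathbf b,\qquad \mathcal D_t(\boldsymbol\lambda):=\min_{\mathbf x\in\mathcal X_t}\mathcal L_t(\mathbf x,\boldsymbol\lambda),\qquad \mathcal D:=\mathbb E[\mathcal D_t]. \tag{5}$$

After eliminating $\mathbf p$, the minimum is over a compact set of $(\mathbf g,\mathbf b,\mathbf f)$, so it is attained. Let $\mathbf x_t(\boldsymbol\lambda)$ be a measurably chosen minimizer, with net charge $\mathbf b_t(\boldsymbol\lambda)$. As a minimum of affine functions with slopes of norm at most $M$, the function $\mathcal D_t$ is concave and $M$-Lipschitz. So is $\mathcal D$.

*Proposition 1:* For every $\boldsymbol\lambda$, it holds that $\mathcal D(\boldsymbol\lambda)\le\Phi^*$.

*Proof:* Any policy satisfying (4) has $\Phi_t(\mathbf x_t)\ge\mathcal D_t(\boldsymbol\lambda)-\boldsymbol\lambda^\top(\mathbf q_{t+1}-\mathbf q_t)$. Take expectations and average over $t$. The last term telescopes, and $\mathbf q_t$ is bounded. ∎

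## IV. LEARNING-AIDED ENERGY MANAGEMENT

OLAM [1] starts from any fixed $\hat{\boldsymbol\lambda}_1$ and any $\mathbf q_1\in[\underline{\mathbf q},\overline{\mathbf q}]$. With $\eta_t=\eta/\sqrt t$ for a constant $\eta>0$, it runs

$$\check{\boldsymbol\lambda}_t=\hat{\boldsymbol\lambda}_t+\mu\mathbf q_t-\boldsymbol\beta,\qquad \mathbf x_t=\mathbf x_t(\check{\boldsymbol\lambda}_t),\qquad \mathbf b_t=\mathbf b_t(\check{\boldsymbol\lambda}_t), \tag{6a}$$

$$\mathbf q_{t+1}=[\mathbf q_t+\mathbf b_t]_{\underline{\mathbf q}}^{\overline{\mathbf q}},\qquad \hat{\boldsymbol\lambda}_{t+1}=\hat{\boldsymbol\lambda}_t+\eta_t\mathbf b_t(\hat{\boldsymbol\lambda}_t). \tag{6b}$$

The clipped amount is

$$\mathbf w_t:=\mathbf q_t+\mathbf b_t-\mathbf q_{t+1}. \tag{7}$$

Each entry of $\mathbf w_t$ lies between zero and the corresponding entry of $\mathbf b_t$, so $\|\mathbf w_t\|\le M$.

The *delivered* decision $\tilde{\mathbf x}_t$ is obtained from the *planned* decision $\mathbf x_t$ by subtracting $\mathbf w_t$ from both $\mathbf b_t$ and $\mathbf p_t$. It satisfies (4). The theorem of [1] concerns $\mathbf x_t$, and both decisions are covered below.

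## V. OPTIMALITY AND STABILITY OF OLAM

The analysis uses three assumptions.

(as1) The states $\mathbf s_t$ are i.i.d. with bounded support.

(as2) The costs $\Phi^c$ and $\Phi^b$ are Lipschitz on the ranges in (1b).

(as3) The function $\mathcal D$ has a maximizer $\boldsymbol\lambda^*$, with value $\mathcal D^*$, and for some $\epsilon,R>0$,

$$G(\boldsymbol\lambda):=\mathcal D^*-\mathcal D(\boldsymbol\lambda)\ge\frac\epsilon2\|\boldsymbol\lambda-\boldsymbol\lambda^*\|^2\quad\text{whenever }\|\boldsymbol\lambda-\boldsymbol\lambda^*\|\le R. \tag{8}$$

The first two follow from the corresponding assumptions of [1]. The third follows by averaging the $\epsilon$-strong concavity of $\mathcal D_t$ assumed there. Taken on the whole space, that assumption would give $R=\infty$. Since a Lipschitz function cannot be strongly concave everywhere, finite $R$ is the meaningful case, and it is allowed throughout.

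Let $K$ be the Lipschitz constant of $\Phi^b$ plus a bound on $\|\boldsymbol\alpha_t\|$. None of $M,K,\epsilon,R,\boldsymbol\lambda^*$ depends on $\mu$, $\boldsymbol\beta$, or the battery limits.

Suppose that the parameters satisfy, for some margin $\rho\ge M$,

$$0<\mu\le2/\epsilon,\qquad \underline{\mathbf q}+\rho\mathbf 1\le\boldsymbol\beta/\mu\le\overline{\mathbf q}-\rho\mathbf 1, \tag{9}$$

$$\mu\|\overline{\mathbf q}-\underline{\mathbf q}\|\le R. \tag{10}$$

Condition (10) is empty when $R=\infty$. For finite $R$ and small $\mu$, it holds at any capacity $o(1/\mu)$, including that of [1]. Proposition 2 deals with larger batteries.

Set $\mathbf z_t:=\mathbf q_t-\boldsymbol\beta/\mu$ and $\boldsymbol\delta_t:=\hat{\boldsymbol\lambda}_t-\boldsymbol\lambda^*$, so that

$$\check{\boldsymbol\lambda}_t=\boldsymbol\lambda^*+\mu\mathbf z_t+\boldsymbol\delta_t. \tag{11}$$

Because $\boldsymbol\beta/\mu$ lies within the battery limits, clipping cannot increase the distance to it. Hence

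$$\|\mathbf z_{t+1}\|^2\le\|\mathbf z_t\|^2+2\mathbf z_t^\top\mathbf b_t+M^2. \tag{12}$$

The first lemma contains everything needed about the learner.

*Lemma 1:* Under (as1)–(as3), it holds that $\langle\|\boldsymbol\delta_t\|\rangle=0$.

*Proof:* See Appendix A. ∎

The next lemma expresses that $\mathbf x_t$ minimizes the Lagrangian.

*Lemma 2:* Under (as1)–(as3), (9), and (10), every slot satisfies

$$0\le\mathbb E_t\big[\mathcal L_t(\mathbf x_t,\boldsymbol\lambda^*)\big]-\mathcal D^*\le-\mu\,\mathbf z_t^\top\mathbb E_t[\mathbf b_t]-\frac{\epsilon\mu^2}{2}\|\mathbf z_t\|^2+2M\|\boldsymbol\delta_t\|. \tag{13}$$

*Proof:* See Appendix B. ∎

Inequality (13) is used twice. Its right half bounds the cost. Its two ends show that the battery is pulled toward $\boldsymbol\beta/\mu$, which makes clipping rare.

*Lemma 3:* Under (as1)–(as3), (9), and (10), it holds that

$$\langle\|\mathbf w_t\|\rangle\le W:=M\exp\Big(\frac12-\frac{\epsilon\mu(\rho-M)^2}{4M^2}\Big). \tag{14}$$

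*Proof:* See Appendix C. ∎

A telescoping sum now gives the cost bound.

*Theorem 1:* Under (as1)–(as3), (9), and (10), OLAM satisfies

$$\langle\Phi_t(\mathbf x_t)\rangle\le\Phi^*+\frac{\mu M^2}{2}+\|\boldsymbol\lambda^*\|\,W. \tag{15}$$

The same bound holds for $\tilde{\mathbf x}_t$ with $\|\boldsymbol\lambda^*\|+K$ in place of $\|\boldsymbol\lambda^*\|$.

*Proof:* See Appendix D. ∎

The following complement is needed only when $R$ is finite and the battery has size of order $1/\mu$ or more.

*Proposition 2:* Lemma 3 and Theorem 1 remain true when (10) is replaced by $\mu\rho\le R$.

*Proof:* See Appendix E. ∎

It remains to choose the margin. For $\mu<1$, let

$$\rho_\mu:=M+2M\sqrt{\frac{\log(1/\mu)}{\epsilon\mu}}.$$

*Theorem 2:* Assume (as1)–(as3). For all sufficiently small $\mu$, if $\boldsymbol\beta/\mu\ge\underline{\mathbf q}+\rho_\mu\mathbf 1$ and $2\boldsymbol\beta/\mu\le\overline{\mathbf q}+\underline{\mathbf q}$, then

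$$\max\big\{\langle\Phi_t(\mathbf x_t)\rangle,\langle\Phi_t(\tilde{\mathbf x}_t)\rangle\big\}\le\Phi^*+\Big(\frac{M^2}{2}+\sqrt e\,M\big(\|\boldsymbol\lambda^*\|+K\big)\Big)\mu. \tag{16}$$

In particular, with $\underline{\mathbf q}$ fixed, (16) holds for small $\mu$ in both of the following cases.

i) *(Theorem 2 of [1].)* The bias is $\boldsymbol\beta=\Theta(\sqrt\mu\log^2\mu)\cdot\mathbf 1$, and $\overline{\mathbf q}$ is any vector with $2\boldsymbol\beta/\mu\le\overline{\mathbf q}+\underline{\mathbf q}$. The smallest such $\overline{\mathbf q}$ is $\mathcal O(\log^2(\mu)/\sqrt\mu)$.

ii) The bias is $\boldsymbol\beta=\mu(\underline{\mathbf q}+\rho_\mu\mathbf 1)$, and $\overline{\mathbf q}=\underline{\mathbf q}+2\rho_\mu\mathbf 1=\mathcal O(\sqrt{\log(1/\mu)/\mu})$.

*Proof:* The hypotheses give $\overline{\mathbf q}-\boldsymbol\beta/\mu\ge\boldsymbol\beta/\mu-\underline{\mathbf q}\ge\rho_\mu\mathbf 1$. For small $\mu$, therefore, (9) holds with $\rho=\rho_\mu$, and $\mu\rho_\mu\le R$. This margin gives $W=\sqrt e\,M\mu$. Apply Theorem 1, or Proposition 2 if (10) fails. Case i) meets the hypotheses because $\rho_\mu=o(\log^2(\mu)/\sqrt\mu)$, and case ii) meets them with equality. ∎

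*Remark 1:* Two conventions of [1] are made explicit here. Its $\mathcal O(\cdot)$ for $\boldsymbol\beta$ is read as an exact order, since the step before its equation (48) requires $\boldsymbol\beta/\mu$ to be large. Its limit of average costs is read as an upper limit. Existence of that limit is not proved in either paper.

*Remark 2:* The final bound (55) of [1] contains a term $\mu M_2^2/2$ with $M_2\ge\|\overline{\mathbf q}\|$. As printed, this term does not vanish at the stated capacity. Centering at $\boldsymbol\beta/\mu$ avoids the difficulty, because the constant in (12) does not involve the capacity.

## VI. THE ASSUMPTIONS ON A TEST SYSTEM

Assumption (as3) can be checked by hand for the test system of [1, Sec. VI]. Its prices are uniform on $[12,18]$, each battery costs $b^2/2+b$, and the rate limits allow $|b|\le6.9$.

After eliminating $\mathbf p$, a battery contributes $(\alpha+1+\lambda)b+b^2/2$ to the Lagrangian. If $|\lambda+16|\le3$, the minimizer $b=-(\alpha+1+\lambda)$ has $|b|\le6$ and is feasible. Hence

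$$\mathcal D(\boldsymbol\lambda)=\text{const}-\tfrac12\|\boldsymbol\lambda+16\cdot\mathbf 1\|^2\quad\text{for }\|\boldsymbol\lambda+16\cdot\mathbf 1\|\le3.$$

By concavity, (as3) holds with $\boldsymbol\lambda^*=-16\cdot\mathbf 1$, $\epsilon=1$, and $R=3$.

## VII. CONCLUSION

The OLAM tradeoff was derived from a single per-slot inequality, which was telescoped once for the cost and exponentiated once for the battery level. For i.i.d. bounded states, Lipschitz costs, and local quadratic growth of the dual, the same calculation lowers the sufficient capacity to $\mathcal O(\sqrt{\log(1/\mu)/\mu})$. Finite-horizon bounds, correlated states, and the necessity of the remaining logarithm were not addressed.

## APPENDIX A
## PROOF OF LEMMA 1

By (5), $\mathcal D_t(\boldsymbol\lambda^*)\le\mathcal D_t(\hat{\boldsymbol\lambda}_t)-\boldsymbol\delta_t^\top\mathbf b_t(\hat{\boldsymbol\lambda}_t)$. Since $\hat{\boldsymbol\lambda}_t$ is independent of $\mathbf s_t$, squaring the update in (6b) gives

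$$\mathbb E\|\boldsymbol\delta_{t+1}\|^2\le\mathbb E\|\boldsymbol\delta_t\|^2-2\eta_t\,\mathbb E[G(\hat{\boldsymbol\lambda}_t)]+\eta_t^2M^2. \tag{17}$$

This also holds if the learner is projected onto a closed convex set containing $\boldsymbol\lambda^*$. Summing (17), and using $G\ge0$ and $\eta_t\ge\eta_T$, yields

$$\frac1T\sum_{t=1}^T\mathbb E[G(\hat{\boldsymbol\lambda}_t)]\le\frac{\|\boldsymbol\delta_1\|^2+\eta^2M^2(1+\log T)}{2\eta\sqrt T}\longrightarrow0. \tag{18}$$

Fix $0<a<R$. Convexity of $G$ and (8) give $G(\hat{\boldsymbol\lambda}_t)\ge\epsilon a\|\boldsymbol\delta_t\|/2$ whenever $\|\boldsymbol\delta_t\|\ge a$. Thus $\|\boldsymbol\delta_t\|\le a+2G(\hat{\boldsymbol\lambda}_t)/(\epsilon a)$ always, and (18) implies $\langle\|\boldsymbol\delta_t\|\rangle\le a$. Let $a\to0$.

## APPENDIX B
## PROOF OF LEMMA 2

The left inequality follows from $\mathcal L_t(\mathbf x_t,\boldsymbol\lambda^*)\ge\mathcal D_t(\boldsymbol\lambda^*)$. For the right one,

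$$\mathcal L_t(\mathbf x_t,\boldsymbol\lambda^*)+\mu\mathbf z_t^\top\mathbf b_t\overset{(a)}{=}\mathcal D_t(\check{\boldsymbol\lambda}_t)-\boldsymbol\delta_t^\top\mathbf b_t\overset{(b)}{\le}\mathcal D_t(\boldsymbol\lambda^*+\mu\mathbf z_t)+2M\|\boldsymbol\delta_t\|, \tag{19}$$

where (a) uses (6a) and (11), and (b) holds because $\mathcal D_t$ is $M$-Lipschitz and $\|\mathbf b_t\|\le M$. Applying $\mathbb E_t$ turns the last $\mathcal D_t$ into $\mathcal D$. Now use (8), which applies because $\|\mu\mathbf z_t\|\le R$ by (9) and (10).

## APPENDIX C
## PROOF OF LEMMA 3

Hoeffding's lemma [15] states that $\mathbb E[e^X]\le\exp(\mathbb E[X]+a^2/2)$ whenever $|X|\le a$. Put

$$\gamma:=\frac{\epsilon\mu}{2}\le1,\qquad \nu:=\frac{\gamma}{2M^2},\qquad \xi_t:=\frac{\epsilon\|\boldsymbol\delta_t\|}{M},\qquad V_t:=e^{\nu\|\mathbf z_t\|^2}.$$

Comparing the two ends of (13) and multiplying by $2\nu/\mu$ gives

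$$2\nu\,\mathbf z_t^\top\mathbb E_t[\mathbf b_t]\le-2\gamma\nu\|\mathbf z_t\|^2+\xi_t. \tag{20}$$

It follows that

$$\begin{aligned}
\mathbb E_t[V_{t+1}]&\overset{(a)}{\le}V_t\exp\Big(\nu M^2+2\nu\,\mathbf z_t^\top\mathbb E_t[\mathbf b_t]+2\nu^2M^2\|\mathbf z_t\|^2\Big)\\
&\overset{(b)}{\le}e^{\xi_t}\,V_t^{1-\gamma}(\sqrt e)^{\gamma}\\
&\overset{(c)}{\le}e^{\xi_t}\big((1-\gamma)V_t+\gamma\sqrt e\big).
\end{aligned} \tag{21}$$

Here (a) is (12) followed by Hoeffding's lemma for $X=2\nu\mathbf z_t^\top\mathbf b_t$, conditionally on the past. Step (b) uses (20) and $2\nu M^2=\gamma$. Step (c) is the weighted arithmetic–geometric mean inequality.

The battery is finite, so $V_t\le\overline V$ for a constant $\overline V$ independent of $t$. Multiplying (21) by $e^{-\xi_t}$, and using $e^{-\xi_t}\ge1-\xi_t$, yields

$$\mathbb E_t[V_{t+1}]\le(1-\gamma)V_t+\gamma\sqrt e+\overline V\xi_t. \tag{22}$$

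By Lemma 1, $\langle\xi_t\rangle=0$, so the size of $\overline V$ is irrelevant. Averaging (22) gives $\langle V_t\rangle\le\sqrt e$.

Finally, (9) shows that no clipping occurs when $\|\mathbf z_t\|\le\rho-M$. Therefore $\|\mathbf w_t\|\le MV_te^{-\nu(\rho-M)^2}$ in every slot, and averaging proves (14).

## APPENDIX D
## PROOF OF THEOREM 1

Let $U_t:=\boldsymbol\lambda^{*\top}\mathbf z_t+\mu\|\mathbf z_t\|^2/2$, which is bounded in $t$. From $\mathbf b_t=\mathbf z_{t+1}-\mathbf z_t+\mathbf w_t$ and (12),

$$-(\boldsymbol\lambda^*+\mu\mathbf z_t)^\top\mathbf b_t\le U_t-U_{t+1}+\frac{\mu M^2}{2}+\|\boldsymbol\lambda^*\|\|\mathbf w_t\|.$$

Insert this into the right half of (13) and discard the nonpositive quadratic term, obtaining

$$\mathbb E_t[\Phi_t(\mathbf x_t)]\le\mathcal D^*+\frac{\mu M^2}{2}+\mathbb E_t\big[U_t-U_{t+1}+\|\boldsymbol\lambda^*\|\|\mathbf w_t\|\big]+2M\|\boldsymbol\delta_t\|. \tag{23}$$

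Averaging (23) and applying Proposition 1 and Lemmas 1 and 3 gives (15). The claim for delivered decisions follows from $\Phi_t(\tilde{\mathbf x}_t)\le\Phi_t(\mathbf x_t)+K\|\mathbf w_t\|$.

## APPENDIX E
## PROOF OF PROPOSITION 2

Let $h_t:=\rho/\max\{\rho,\|\mathbf z_t\|\}$, so that $\|\mu h_t\mathbf z_t\|\le\mu\rho\le R$. Convexity of $G$ and (8) give

$$G(\boldsymbol\lambda^*+\mu\mathbf z_t)\ge\frac{G(\boldsymbol\lambda^*+\mu h_t\mathbf z_t)}{h_t}\ge\frac{\epsilon\mu^2}{2}h_t\|\mathbf z_t\|^2.$$

Hence (13) and (20) hold with $h_t\|\mathbf z_t\|^2$ in place of $\|\mathbf z_t\|^2$. Appendix D discards this term, so only (14) needs a new proof.

Put $y_t:=\nu h_t^2\|\mathbf z_t\|^2=\nu\min\{\|\mathbf z_t\|,\rho\}^2$. Since $\|\mathbf w_t\|\le Me^{y_t-\nu(\rho-M)^2}$, it suffices to show that $\langle e^{y_t}\rangle\le\sqrt e$. This is immediate if $\nu\rho^2\le1/2$, so assume otherwise.

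Redefine $V_t:=\exp(\nu H(\|\mathbf z_t\|^2))$, where $H(u)=u$ for $u\le\rho^2$ and $H(u)=2\rho\sqrt u-\rho^2$ for $u>\rho^2$. The function $H$ is increasing and concave, with $H'(\|\mathbf z_t\|^2)=h_t\le1$. By (12),

$$H(\|\mathbf z_{t+1}\|^2)\le H(\|\mathbf z_t\|^2)+2h_t\mathbf z_t^\top\mathbf b_t+M^2.$$

Hoeffding's lemma for $X=2\nu h_t\mathbf z_t^\top\mathbf b_t$, together with the modified (20), then gives

$$\mathbb E_t[V_{t+1}]\le e^{\xi_t}V_t\,e^{\gamma(1/2-y_t)}.$$

Moreover,

$$V_t\big(e^{\gamma(1/2-y_t)}-1\big)\overset{(a)}{\le}e^{y_t}\big(e^{\gamma(1/2-y_t)}-1\big)\overset{(b)}{\le}\gamma\big(\sqrt e-e^{y_t}\big).$$

Step (a) is an equality when $\|\mathbf z_t\|\le\rho$. Otherwise it holds because $V_t\ge e^{y_t}$ and the bracket is negative. Step (b) is again the arithmetic–geometric mean inequality.

With $\overline V$ bounding the new $V_t$, the step leading to (22) now yields

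$$\mathbb E_t[V_{t+1}]\le V_t+\gamma\big(\sqrt e-e^{y_t}\big)+\overline V\xi_t.$$

Averaging gives $\langle e^{y_t}\rangle\le\sqrt e$, as required.
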